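\documentclass[12pt,a4paper,reqno]{amsart}
\usepackage{amsmath,amssymb}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{rem}[theorem]{Remark}

\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\cP}{\mathcal P}
\newcommand{\cL}{\mathcal L}
\newcommand{\cN}{\mathcal N}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\Cov}{Cov}

\begin{document}

\title[Sparse associative memories with one bit per synapse]{On sparse associative memories that store one bit per synapse}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The Willshaw model stores sparse patterns in binary synapses. Its classical
information capacity is $\log2\approx0.69$ bits per synapse. This value refers
to retrieval procedures that examine one candidate pattern at a time.

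In this paper we determine what the synapses contain when retrieval is
unrestricted. We consider the fully connected Willshaw and Amari models with
logarithmically many active neurons per pattern. If the entropy of the patterns
is below the sum of the entropies of the individual synapses, then almost all
patterns can be reconstructed from the weights, without any cue. If it is
above, then no positive fraction of a typical pattern can be reconstructed. We
also find the exact capacity for pattern completion in the Willshaw model, for
every fixed cue fraction and every fixed interaction order.

In particular, the Willshaw network stores one full bit per synapse. The results
also give the sharp threshold for recovering the cliques of a random
intersection graph of constant density.
\end{abstract}

\maketitle

\section{Introduction}

The associative memory of Willshaw, Buneman and Longuet-Higgins \cite{WBL69}
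switches on a synapse as soon as its two neurons are active together in a
stored pattern. Amari's model \cite{Am89} records the number of such patterns
instead. With $N$ neurons and about $\log N$ active neurons per pattern, both
models store of the order of $N^2/(\log N)^2$ patterns. Rigorous bounds were
proved in \cite{GHLV16}, including the sharp constant for one step of the
winner-takes-all dynamics in the Willshaw model. Recently, L\"owe and Vermet
\cite{LV26} introduced versions with interactions of order $n$. They showed that
a given pattern is stable at loads of order $N^n/(\log N)^n$, and left the
correction of corrupted patterns open.

All these capacities depend on the retrieval dynamics as well as on the weights.
To compare different dynamics, one counts the bits retrieved per synapse. For
the $\binom N2$ synapses of the Willshaw network, one step of pattern completion
yields $\frac12\log2$ bits. Recognizing the stored patterns as cliques of the
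synaptic graph yields $\log2$ bits. We refer to \cite{Pa80,PS92,KPS10} for these
values, and to \cite{SSP96} for iterative retrieval. (The values are halved if
one divides by all $N^2$ matrix entries.) Beyond $\log2$ bits, spurious cliques
vastly outnumber the stored ones. It is then not clear whether the patterns have
been lost, or whether the retrieval procedure fails to find them.

The same question arises in random graph theory, where the Willshaw network is
called a random intersection graph. Reconstruction is known to be possible when
the cliques are much larger and fewer than here \cite{NRS12,GRS25}. For cliques
of bounded size, Bresler, Guo, Polyanskiy and Yao \cite{BGPY25}, continuing
\cite{BGP24}, found the critical exponent for partial recovery and showed that
listing all cliques attains it. They ask for the threshold in random
intersection graphs \cite[Section~3]{BGPY25}.

The purpose of this paper is to find the capacities under optimal retrieval. For
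pair interactions we prove that the obvious entropy bound is attained, with an
all-or-nothing transition at that bound. Hence the Willshaw network stores one
bit per synapse, and clique search is not optimal. We then determine the largest
load at which a pattern can be completed from a given fraction of its active
neurons. This is done for the Willshaw models of \cite{LV26} of every fixed
order.

A similar gap, between checking items individually and decoding them jointly, is
known in group testing \cite{CGHL20,NZ21}. There the tests are chosen at random,
and this randomness makes a first moment argument possible. In a fully connected
network the tests are all pairs of neurons, so no such randomness is available.
Our main tool is instead an entropy bound for two families of patterns that
produce the same weights. In its proof, the uncertainty that remains about one
neuron serves as a random test for another.

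Our results concern information. The decoder that attains the entropy bound
samples from the posterior distribution, and we do not claim that it can be
implemented efficiently or by a neural dynamics. As in \cite{LV26}, success
refers to a fixed stored pattern.

Section~2 introduces the models. Section~3 contains the results and compares
them with the known capacities. All proofs are in Section~4.

\section{The models}

We identify a pattern with its set of active neurons. Fix $\beta>0$ and put
\[
k:=\beta\log N,\qquad p:=\frac kN .
\]
The stored family $\xi=(\xi^1,\dots,\xi^M)$ consists of independent subsets of
$\{1,\dots,N\}$, each containing every neuron independently with probability
$p$. For a fixed interaction order $n\ge2$ we write
\[
M=\lfloor\alpha p^{-n}\rfloor,\qquad q:=1-e^{-\alpha}.
\]
The choice $\beta=1$ gives the ensemble and the normalization of
\cite{GHLV16,LV26}.

Logarithms are natural. We write $H$ for entropy, $I$ for mutual information,
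and $h(q)=-q\log q-(1-q)\log(1-q)$. Thus
\[
H(\xi)=MNh(p)\sim Mk\log N .
\]

\subsection{Amari and Willshaw models}

For a set $e$ of $n$ distinct neurons let
\[
c_e:=\#\{\mu:e\subset\xi^\mu\},\qquad W_e:=\min(c_e,J),
\]
where $J\in\{1,2,\dots,\infty\}$ is fixed. The Willshaw model is the case $J=1$,
and Amari's model is the case $J=\infty$. We write $W=W(\xi)$ for the array of
all weights. A set of neurons is a \emph{clique} if $W_e\ge1$ for all its
$n$-subsets $e$.

\subsection{Cues and retrieval maps}

Fix $\sigma\in(0,1)$. The \emph{cue} $\zeta^\mu$ is obtained by keeping each
neuron of $\xi^\mu$ independently with probability $\sigma$. A \emph{retrieval
map} is an arbitrary function $T$ that assigns a set of neurons to a weight
array and a cue. This includes every threshold or winner-takes-all dynamics, run
for any number of steps. Randomized maps achieve nothing more, since their
randomness can be fixed at its best value.

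\section{Storage capacities}

We begin with $n=2$ and with reconstruction from the weights alone. Let
$H_J(\alpha)$ be the entropy of $\min(X,J)$, where $X$ is Poisson with mean
$\alpha$. In particular, $H_1(\alpha)=h(q)$. The relevant parameter is
\[
R:=\frac{\beta H_J(\alpha)}{2\alpha}
=\lim_{N\to\infty}\frac{\sum_eH(W_e)}{H(\xi)} .
\]

\begin{theorem}\label{thm:main}
Let $n=2$, and fix $\alpha,\beta>0$ and $J\in\{1,2,\dots,\infty\}$.
\begin{enumerate}
\item[(i)] $H(W)=(\min(R,1)+o(1))\,H(\xi)$.
\item[(ii)] If $R>1$, there are sets $\hat\xi^1,\dots,\hat\xi^M$, depending only
on $W$, such that
\[
\frac1k\min_\nu|\xi^1\triangle\hat\xi^\nu|\longrightarrow0
\qquad\text{in probability.}
\]
In the Willshaw model one can achieve
$\P(\xi^1\in\{\hat\xi^1,\dots,\hat\xi^M\})\to1$.
\item[(iii)] If $R<1$, then for all sets $\hat\xi^1,\dots,\hat\xi^M$ of size at
most $2k$ that depend only on $W$,
\[
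\frac1k\max_\nu|\xi^1\cap\hat\xi^\nu|\longrightarrow0
\qquad\text{in probability.}
\]
\end{enumerate}
\end{theorem}

Next we consider pattern completion. We say that \emph{completion is achievable}
if there are retrieval maps $T=T_N$ with
\[
\P\bigl(T(W,\zeta^1)=\xi^1\bigr)\longrightarrow1 .
\]
The function $h(q)/\alpha=e^{-\alpha}+(q/\alpha)\log(1/q)$ decreases strictly
from $\infty$ to $0$ as $\alpha$ increases. Hence the equation
$\beta h(q)=2\alpha$ has a unique positive solution $\alpha_*(\beta)$.

\begin{theorem}\label{thm:cue}
Consider the Willshaw model with $n=2$, and let
\[
\alpha_{\mathrm c}(\beta,\sigma):=
\max\Bigl\{\alpha_*(\beta),\,
-\log\bigl(1-e^{-2/(\beta(1+\sigma))}\bigr)\Bigr\}.
\]
Completion is achievable if $\alpha<\alpha_{\mathrm c}(\beta,\sigma)$, and it is
not achievable if $\alpha>\alpha_{\mathrm c}(\beta,\sigma)$.
\end{theorem}

The information that the network adds to the cues, in bits per synapse, is
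\[
\mathcal C:=\lim_{N\to\infty}\frac{M\,H(\xi^1\mid\zeta^1)}{\binom N2\log2}
=\frac{2\alpha(1-\sigma)}{\beta\log2}.
\]

\begin{corollary}\label{cor:bit}
In the Willshaw model with $n=2$, the supremum of $\mathcal C$ over all
$(\alpha,\beta,\sigma)$ for which completion is achievable equals $1$.
\end{corollary}

\begin{rem}
The second term in $\alpha_{\mathrm c}$ is attained by the largest clique
containing the cue. It accounts for the classical value $\mathcal C=\log2$. For
small $\sigma$ the first term is strictly larger.

For $\beta=1$, the sharp threshold for one step of winner-takes-all retrieval is
$-\log(1-e^{-1/\sigma})$, see \cite[Theorem~4.3]{GHLV16}. At $\sigma=1/4$ this is
about $0.018$. The second term in $\alpha_{\mathrm c}$ is then about $0.226$,
whereas $\alpha_{\mathrm c}=\alpha_*(1)\approx0.276$.
\end{rem}

Finally, we treat higher orders. Here almost all synapses are switched on at the
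critical load. The proof is much simpler in this case, and clique search turns
out to be optimal.

\begin{theorem}\label{thm:higher}
Consider the Willshaw model with fixed order $n\ge3$ and
\[
\alpha=(n-2)\log\log N+a,\qquad a\in\mathbb R .
\]
Completion is achievable if $a<a_{\mathrm c}$, and it is not achievable if
$a>a_{\mathrm c}$, where
\[
a_{\mathrm c}:=\log\frac{\beta^{n-1}(1-\sigma^n)}{n!\,(1-\sigma)} .
\]
\end{theorem}

\section{Proofs}

We first collect some estimates on cliques. We then state the main entropy
bound, Proposition~\ref{prop:coll}, and deduce the theorems from it. The
proposition is proved in Section~\ref{sec:prop}.

\subsection{Cliques}

In this subsection, either $n=2$ and $\alpha$ is fixed, or $n\ge3$ and $\alpha$
is as in Theorem~\ref{thm:higher}. Put
\[
q_N:=1-(1-p^n)^M,\qquad \ell:=k^{1-1/(2n)} .
\]
In both cases $\log(1/q_N)\asymp k^{2-n}$.

\begin{lemma}\label{lem:cover}
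Let $V$ be a set of at most $k^2$ neurons, let $E$ be a set of $n$-subsets of
$V$, and fix a set of pattern indices. Consider the event that every $e\in E$
lies in one of these patterns, while none of them meets $V$ in more than $\ell$
neurons. For large $N$, its probability is at most $2q_N^{|E|}$.
\end{lemma}

\begin{proof}
We take a union bound over the family $\mathcal A$ of traces $\xi^\mu\cap V$ of
size larger than $n$, and over one pattern producing each of them. At least
$|E|-\sum_{A\in\mathcal A}\binom{|A|}n$ members of $E$ must then occur as exact
traces of the other patterns. Each does so with probability at most $q_N$. These
occupancy events are negatively associated, since the patterns are independent
and each has only one trace \cite{DR98}. The probability is therefore at most
\[
q_N^{|E|}\sum_{\mathcal A}\prod_{A\in\mathcal A}Mp^{|A|}q_N^{-\binom{|A|}n}
\le q_N^{|E|}\exp\Bigl(\sum_{n<i\le\ell}k^{2i}Mp^iq_N^{-i^n}\Bigr).
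\]
As $\ell^{n-1}\log(1/q_N)=o(\log N)$, the $i$-th summand is at most
$N^{n-i+i\cdot o(1)}$, uniformly in $i$. Hence the sum tends to zero.
\end{proof}

We call a family \emph{typical} if it has the following properties, where
$C_0=C_0(\beta,n)$ is a large constant.
\begin{enumerate}
\item[(T1)] Every pattern has at most $C_0k$ neurons, any two patterns share at
most $2n$ neurons, and every neuron lies in at most $\frac32Mp$ patterns.
\item[(T2)] No clique meets two different patterns in more than $\ell$ neurons
each.
\end{enumerate}

\begin{lemma}\label{lem:typ}
The family $\xi$ is typical with probability tending to one.
\end{lemma}

\begin{proof}
Property (T1) follows from Chernoff bounds and from $M^2(Np^2)^{2n+1}\to0$.
Suppose that (T1) holds and (T2) fails for $\xi^\mu,\xi^\nu$. Then there are sets
$A\subset\xi^\mu\setminus\xi^\nu$ and $B\subset\xi^\nu\setminus\xi^\mu$ of size
$\lfloor\ell/2\rfloor$ whose union is a clique. The $n$-subsets of $A\cup B$
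meeting both $A$ and $B$ must lie in other patterns, and their number is of
order $\ell^n$. Given $\xi^\mu,\xi^\nu,A,B$, Lemma~\ref{lem:cover} bounds the
probability of this by $2\exp(-ck^{3/2})$ for some $c>0$. There are only
$M^24^{C_0k}=e^{O(k)}$ choices.
\end{proof}

\begin{lemma}\label{lem:local}
Suppose that
\begin{equation}\label{eq:local}
\lim_{N\to\infty}\frac{k^{n-1}(1-\sigma^n)}{n!\,(1-\sigma)}\cdot
\frac{\log(1/q_N)}{\log N}>1 .
\end{equation}
Then, with probability tending to one, $\xi^1$ is the unique largest clique
containing $\zeta^1$.
\end{lemma}

\begin{proof}
Condition on $\xi^1$ and $\zeta^1$, of sizes $k'=(1+o(1))k$ and
$(\sigma+o(1))k$. If the claim fails, there is a clique $V\ne\xi^1$ of size $k'$
that contains $\zeta^1$. Under (T2), no pattern other than $\xi^1$ meets $V$ in
more than $\ell$ neurons.

Let $j=|V\setminus\xi^1|$, so that $1\le j\le k'-|\zeta^1|$. There are at most
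$(k'N)^j$ such sets $V$. By concavity in $j$, the number of $n$-subsets of $V$
not contained in $\xi^1$ satisfies
\[
\binom{k'}n-\binom{k'-j}n\ge
(1+o(1))\,j\,\frac{k^{n-1}(1-\sigma^n)}{n!\,(1-\sigma)} .
\]
By Lemma~\ref{lem:cover} and \eqref{eq:local}, the union bound is at most
$2\sum_{j\ge1}N^{-\delta j}$ for some $\delta>0$.
\end{proof}

\subsection{Collisions and the proofs of the theorems}

Let $n=2$ and $J<\infty$. A \emph{collision} is a random pair $(x,y)$ of families
such that $x$ and $y$ both have the law of $\xi$ and $W(x)=W(y)$. We also require
its law to be invariant under permutations of the neurons and under the exchange
of $x$ and $y$. Its overlaps are
\[
\omega_\mu:=\min\Bigl\{1,\frac1k\max_\nu|y^\mu\cap x^\nu|\Bigr\}.
\]

Let $\cN$ be a Poisson process of rate $\alpha$ on $[0,1]$. It describes the
count at one synapse while the patterns are being stored. For $t<1$ define
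\[
P_t(w\mid c):=\P\bigl(\min(c+\cN(1)-\cN(t),J)=w\bigr),\qquad
\rho_t(w,c):=\frac{P_t(w\mid c+1)}{P_t(w\mid c)},
\]
with $0/0:=0$. The function $\rho_t$ takes finitely many values, all finite. For
$w\in\{0,\dots,J\}$ it is positive exactly when $w\ge\min(c+1,J)$. Put
\begin{align*}
g(t)&:=\E\sum_wP_t(w\mid\cN(t)+1)\log\rho_t(w,\cN(t)),\\
\Phi(t)&:=H\bigl(\min(\cN(1),J)\bigm|\cN(t)\bigr).
\end{align*}
The function $g$ is continuous on $[0,1)$. It is nonnegative, being an average
of relative entropies. The forward equation for $\cN$ and the backward equation
$\partial_tP_t(w\mid c)=\alpha(P_t(w\mid c)-P_t(w\mid c+1))$ give
$\Phi'=-\alpha g$. Since $\Phi(1-)=0$, we obtain, with $\gamma:=\beta g/2$,
\begin{equation}\label{eq:area}
\binom N2\Phi(t)\sim H(\xi)\int_t^1\gamma,\qquad R=\int_0^1\gamma .
\end{equation}
This is a version of the area theorem of coding theory \cite{MMU08}.

For $R\ge0$ and $\omega\in[0,1]$, let
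\begin{align*}
f_R(m,s)&:=m+2s-R\,(2ms+s^2),\\
\Gamma_R(\omega)&:=\max\{f_R(m,s):0\le m\le\omega,\ 0\le s\le1-\omega\}.
\end{align*}

\begin{proposition}\label{prop:coll}
Fix $\tau\in[0,1)$. Let $R_\mu$ be the average of $\gamma$ over $[0,\tau]$ if
$\mu\le\tau M$, and its average over $[\tau,1]$ otherwise. Every sequence of
collisions satisfies
\[
H(x,y)\le k\log N\sum_{\mu=1}^M\E\,\Gamma_{R_\mu}(\omega_\mu)+o(N^2).
\]
\end{proposition}

The function $f_R$ is affine in $m$. For $m=0$ it equals $2s-Rs^2$. For $m=1-s$
and $R>0$ it is strictly convex in $s$, with values $1$ at $s=0$ and $2-R$ at
$s=1$. Therefore
\begin{equation}\label{eq:max}
\max_\omega\Gamma_R(\omega)=\max(1,2-R).
\end{equation}
If $R>1$, the maximum is attained only at $\omega=1$. If $0<R<1$, it is attained
only at $\omega=0$. Moreover, $\Gamma_R(1)=1$, and $\Gamma_R(\omega)$ is jointly
continuous in $R$ and $\omega$.

\begin{proof}[Proof of Theorem \ref{thm:main}]
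Let $x=\xi$, and let $y$ be an independent sample from the conditional law of
$\xi$ given $W$. This is a collision, and all $\omega_\mu$ have the same law.
Proposition~\ref{prop:coll} with $\tau=0$ gives
\begin{equation}\label{eq:replica}
2H(\xi)-H(W)=H(x,y)\le\bigl(\E\,\Gamma_R(\omega_1)+o(1)\bigr)H(\xi).
\end{equation}
If $J=\infty$, then $(x,y)$ is a collision for every finite clipping level, and
\eqref{eq:replica} follows by letting that level tend to infinity.

On the other hand, $H(W)\le(\min(R,1)+o(1))H(\xi)$ by subadditivity and because
$W$ is a function of $\xi$. Together with \eqref{eq:max}, this proves (i). It
also shows that, in probability, $\omega_1\to1$ if $R>1$ and $\omega_1\to0$ if
$R<1$.

Let $R>1$ and take $\hat\xi=y$. By (T2), the pairs $(\mu,\nu)$ with
$|x^\mu\cap y^\nu|>\ell$ form a matching. With high probability, all but $o(M)$
patterns of either family have size $(1+o(1))k$ and share $(1+o(1))k$ neurons
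with their partner. By symmetry in the pattern indices, the first claim of (ii)
follows.

Now let also $J=1$. The inequalities $q<\alpha$ and $1-q<\log(1/q)$ give
$h(q)<2\alpha\log(1/q)$. Hence $R>1$ implies $\beta\log(1/q)>1$. Call a pattern
\emph{isolated} if no neuron outside it is joined to $(1-\delta)k$ or more of its
neurons. By (T1) and Lemma~\ref{lem:cover}, a given pattern fails to be isolated
with probability at most
\[
o(1)+2N\,e^{2kh(2\delta)}q_N^{(1-\delta)k},
\]
which tends to zero for small $\delta$. If $x^\mu$ and $y^\nu$ are both isolated
and share at least $(1-\delta)k$ neurons, they are equal. This completes (ii).

Let $R<1$. Suppose that, along a subsequence, $\xi^1$ shares at least $\delta k$
neurons with some $\hat\xi^\nu$ with probability at least $\delta$. Assign every
pattern $x^\mu$ with this property to one such index $\nu$. Under (T1), at most
$3/\delta$ patterns are assigned to any index when $N$ is large. Keep one of them
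for each $\nu$ and put $A_\nu(x):=x^\mu\cap\hat\xi^\nu$. If there is none, put
$A_\nu(x):=\emptyset$. Then $\E\sum_\nu|A_\nu(x)|\ge\delta^3Mk/6$. Conditional
independence and the Cauchy--Schwarz inequality give
\[
\E\sum_\nu|A_\nu(x)\cap A_\nu(y)|
=\E\sum_\nu\sum_{v\in\hat\xi^\nu}\P\bigl(v\in A_\nu(x)\mid W\bigr)^2
\ge\frac{\delta^6}{72}Mk .
\]
The left-hand side is at most $2Mk\,\E\omega_1=o(Mk)$. This contradiction proves
(iii).
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:cue}]
For $J=1$ we have $\gamma(0)=\frac\beta2\log(1/q)$. Thus
$\alpha<\alpha_{\mathrm c}$ means that $R>1$ or $(1+\sigma)\gamma(0)>1$. In the
second case Lemma~\ref{lem:local} applies. In the first case, with high
probability, the posterior sample $y$ is typical and contains $\xi^1$. By (T1),
$\xi^1$ is then its only member containing the cue.

Conversely, suppose that completion is achievable and that $R<1$. We show that
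$(1+\sigma)\gamma(0)\ge1$. Let $\tau>0$ be so small that the average of $\gamma$
over $[\tau,1]$ is less than one. Put $\zeta=(\zeta^\mu)_{\mu\le\tau M}$, and let
$x,y$ be conditionally independent copies of $\xi$ given $(W,\zeta)$. This is a
collision. For $\mu\le\tau M$, both $x^\mu$ and $y^\mu$ equal $T(W,\zeta^\mu)$
with probability tending to one, so $\omega_\mu\to1$. By
Proposition~\ref{prop:coll} and \eqref{eq:max},
\[
H(x,y)\le\Bigl(2-\tau-\int_\tau^1\gamma+o(1)\Bigr)H(\xi).
\]

For a lower bound, note that $H(\zeta\mid x)=O(Mk)=o(N^2)$ and
$H(\zeta)\sim\tau\sigma H(\xi)$. Conditioning each $W_e$ only on the number of
cues containing $e$ gives
$H(W\mid\zeta)\le\binom N2(\Phi(\tau\sigma^2)+o(1))$. Hence, by \eqref{eq:area},
\begin{align*}
H(x,y)&\ge2H(\xi)-H(W,\zeta)-o(N^2)\\
&\ge\Bigl(2-\tau\sigma-\int_{\tau\sigma^2}^1\gamma-o(1)\Bigr)H(\xi).
\end{align*}
The two bounds imply $\int_{\tau\sigma^2}^\tau\gamma\ge\tau(1-\sigma)$. Divide by
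$\tau(1-\sigma)$ and let $\tau\to0$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:bit}]
For $\alpha=\log2$ we have $R=\beta/2$. Letting $\beta\downarrow2$ and
$\sigma\downarrow0$ gives $\mathcal C\to1$. Conversely, achievability requires
$R\ge1$ or $(1+\sigma)\gamma(0)\ge1$. In the first case
$\mathcal C\le h(q)/\log2\le1$. In the second case
$\mathcal C\le(1-\sigma^2)\log q\,\log(1-q)/\log2\le\log2$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:higher}]
Here $\log(1/q_N)\sim e^{-\alpha}$, so the limit in \eqref{eq:local} equals
$e^{a_{\mathrm c}-a}$. Lemma~\ref{lem:local} proves the first claim.

Suppose that completion is achievable, and let $\zeta$ be the family of all $M$
cues. Write $\mathsf p$ for the probability mass function of $\xi^1$. By the
Cauchy--Schwarz inequality,
\[
H(\xi^1\mid W,\zeta^1)\le\log2+
\E\bigl[-\log\mathsf p(\xi^1);\,T(W,\zeta^1)\ne\xi^1\bigr]=o(k\log N).
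\]
Since $H(\zeta)\sim\sigma H(\xi)$, it follows that
$H(W\mid\zeta)\ge(1-\sigma-o(1))H(\xi)$.

A given $n$-set $e$ lies in no cue with probability asymptotic to
$e^{-\alpha\sigma^n}$. Otherwise $W_e=1$. Given that it lies in no cue, $W_e=0$
has probability asymptotic to $e^{-\alpha(1-\sigma^n)}$, which tends to zero.
Consequently
\[
H(W\mid\zeta)\le(1+o(1))\binom Nn\alpha e^{-\alpha}(1-\sigma^n)
\sim(1-\sigma)e^{a_{\mathrm c}-a}H(\xi).
\]
Thus $a\le a_{\mathrm c}$.
\end{proof}

\subsection{Proof of Proposition \ref{prop:coll}}\label{sec:prop}

We reveal the neurons one after another. Specifying a pattern to which a neuron
belongs costs $\log N$, unless the earlier neurons almost determine this
membership. We set such memberships aside at negligible cost. For the remaining
ones we prove a Poisson approximation, and it shows that each synapse reduces
the entropy as a random test would. The linear part of $f_R$ is the cost of the
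remaining memberships, and the quadratic part is this reduction.

The exposure is in the spirit of the Kleitman--Winston method \cite{KW82}. We
also use a random ordering of the patterns, as in entropy bounds for designs
\cite{LL13}, and the pinning argument of \cite{Mo08}.

We often use the following inequality. If $A$ is a random subset of a random
finite set $B$, and $0<z<1$, then
\begin{equation}\label{eq:subset}
H(A\mid B)\le\E|A|\log(1/z)+z\,\E|B| .
\end{equation}
It follows by comparison with the probabilities $z^{|A|}(1+z)^{-|B|}$.

\subsubsection*{Items and rows}
From now on we condition on the event that $x$ and $y$ are both typical. This
preserves the symmetries and changes probabilities by $o(1)$. It lowers $H(x,y)$
by at most $o(N^2)$. Indeed, the complement contributes at most
$\E[-\log\mathsf p(x)-\log\mathsf p(y);\text{not typical}]$, where $\mathsf p$ is
now the mass function of $\xi$, and this is $o(N^2)$ by the Cauchy--Schwarz
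inequality.

Match $x^\mu$ with $y^\nu$ if they share more than $\ell$ neurons. By (T2) this
is a partial matching. A matched pair gives a \emph{group} of three \emph{items},
\[
x^\mu\setminus y^\nu,\qquad x^\mu\cap y^\nu,\qquad y^\nu\setminus x^\mu .
\]
The first two are the \emph{parts} of $x^\mu$, the last two are the parts of
$y^\nu$, and the middle one is called \emph{shared}. An unmatched pattern is a
single item, which is its only part and forms a group by itself. We label the
items by a fixed set of $3M$ labels, using only the pattern indices and the
matching. Every item has at most $C_0k$ neurons, and two different items share at
most $\ell$.

The \emph{row} $Z_v$ is the set of labels of the items containing the neuron $v$.
It has at most one element in each group. With $D:=Mp$ we have
\[
|Z_v|\le3D,\qquad Dp\to\alpha,\qquad D\log N\asymp N .
\]
By \eqref{eq:subset} with $z=1/N$, every random set $A$ of labels satisfies
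\begin{equation}\label{eq:cost}
H(A)\le\E|A|\log N+D .
\end{equation}

Fix an integer $r$. Give the patterns $y^\mu$ independent \emph{times} $t_\mu$,
independent of $(x,y)$, as follows. Take a uniform point of $[0,\tau)$ if
$\mu\le\tau M$, and of $[\tau,1)$ otherwise, and round it down to a multiple of
$1/r$. For such a multiple $t$, let $c^t_{uv}$ be the number of patterns $y^\mu$
with $t_\mu<t$ that contain $u$ and $v$.

Let $\cP_0$ consist of the matching and the times, and put
$\cP_u:=(\cP_0,Z_1,\dots,Z_u)$. Fix $\eps\in(0,1)$ and set
$\theta:=N^{-\eps/2}$. Constants $C$ may depend on $\alpha,\beta,J,r$. Constants
$C_\eps$, and those implicit in $O(\cdot)$, may also depend on $\eps$.

Given $\cP_u$, the later rows are exchangeable. Hence, for $u\le(1-\eps)N$, $v>u$
and items $a\ne b$,
\begin{equation}\label{eq:marg}
\P(b\in Z_v\mid\cP_u)\le C_\eps p,\qquad
\P(a,b\in Z_v\mid\cP_u)\le\frac{\ell}{\eps N}=o(p).
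\end{equation}

\subsubsection*{Frozen and free memberships}
For each value of $\cP_{v-1}$, consider all random subsets $F$ of $Z_v$, that is,
all Markov kernels from rows to their subsets. Choose $F_v$ to maximize
\[
\eps\log N\cdot\E|F|-H(F)
\]
under the conditional law of $Z_v$. The functional is convex in the kernel, so
there is a deterministic maximizer. We select one by a rule that depends only on
that conditional law. Then $F_v$ is a function of $(\cP_{v-1},Z_v)$. It is
symmetric in $Z_1,\dots,Z_{v-1}$ and does not depend on the times.

We call $F_v$ the \emph{frozen} part and $G_v:=Z_v\setminus F_v$ the \emph{free}
part of the row. Comparison with $F=\emptyset$ gives
\begin{equation}\label{eq:frozen}
H(F_v\mid\cP_{v-1})\le3\eps D\log N .
\end{equation}
The next lemma says that a small amount of extra information does not locate the
free part.

\begin{lemma}\label{lem:free}
Let $V$ be a discrete random variable, and let $\cL$ be a set of at most
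$27D/\theta$ items determined by $(V,F_v,\cP_{v-1})$. Then
\[
\E|\cL\cap G_v|\le\frac{2}{\eps\log N}
\bigl(I(V;Z_v\mid F_v,\cP_{v-1})+30D\bigr).
\]
\end{lemma}

\begin{proof}
Put $F'=\cL\cap G_v$ and suppress $\cP_{v-1}$ from the notation. Comparing $F_v$
with $F_v\cup F'$ gives $\eps\log N\cdot\E|F'|\le H(F'\mid F_v)$. On the other
hand, by \eqref{eq:subset} with $z=\theta$,
\begin{align*}
H(F'\mid F_v)&=I(F';Z_v\mid F_v)+H(F'\mid Z_v)\\
&\le I(V;Z_v\mid F_v)+H(F'\mid\cL)+3D\\
&\le I(V;Z_v\mid F_v)+\tfrac\eps2\log N\cdot\E|F'|+30D . \qedhere
\end{align*}
\end{proof}

\subsubsection*{The chain rule}
Independently of everything else, choose $\vartheta$ uniformly in
$[0,1/\log N]$. Given $\vartheta$, let $\Pi$ contain each label independently
with probability $1-e^{-\vartheta}$. Define
\[
S_v:=(F_v,\Pi,Z_v\cap\Pi),\qquad I_{uv}:=I(Z_v;Z_u\mid S_v,\cP_{u-1}).
\]
By \eqref{eq:cost}, $H(Z_v\cap\Pi)\le4D$. The chain rule gives
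\[
H(Z_v\mid\cP_{v-1})=I(Z_v;S_v\mid\cP_{v-1})+H(Z_v\mid S_v,\cP_0)
-\sum_{u<v}I_{uv}.
\]
The first term is at most $3\eps D\log N+4D$ by \eqref{eq:frozen}. The second is
at most $H(G_v)$, to which we apply \eqref{eq:cost}. The matching has entropy at
most $M\log(M+1)=o(N^2)$, and together with the rows it determines $(x,y)$.
Therefore
\begin{equation}\label{eq:chain}
H(x,y)\le\log N\sum_v\E|G_v|-\sum_{u<v}I_{uv}+C\eps N^2+o(N^2).
\end{equation}

It remains to bound $I_{uv}$ from below. Call a pair $u<v$ \emph{regular} if
\[
v-u\ge\eps N,\qquad v\le(1-\eps)N,\qquad I(Z_u;S_v\mid\cP_{u-1})\le1/\eps .
\]
For every $v$, the sum over $u<v$ of these mutual informations is at most
$H(F_v)+H(Z_v\cap\Pi)\le CN$. So all but $C\eps N^2$ pairs are regular.

Fix an arbitrary sequence of regular pairs. All limits below are then uniform
over regular pairs. Write $\cP=\cP_{u-1}$, $Z=Z_v$ and $S=S_v$, and let $Z(b)$ be
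the indicator of $b\in Z$.

Let $\P_0$ be the law under which $\cP$ has its true distribution and, given
$\cP$, the variables $Z_u$ and $(Z,S)$ are independent with their true
conditional laws. By regularity, the relative entropy of $(\cP,Z_u,S)$ under
$\P$ with respect to $\P_0$ is at most $1/\eps$. Hence every event $\mathcal E$
that depends only on this triple and on auxiliary randomness satisfies
\begin{equation}\label{eq:contig}
\P(\mathcal E)\le\frac{1/\eps+\log2}{\log(1/\P_0(\mathcal E))}.
\end{equation}

We write $\langle\cdot\rangle$ for the average over $Z$ under its conditional law
given $(\cP,S)$, with $Z_u$ held fixed. The symbol $\Cov$ refers to this average.
Put
\[
\pi_b:=\langle Z(b)\rangle,\qquad \Lambda:=\{b:\pi_b>\theta\}.
\]
Then $F_v\subset\Lambda$ and $|\Lambda|\le3D/\theta$. Let $Q$ be the union of the
groups that meet $Z_u$, and let $Q^G$ be the union of those that meet $G_u$. Thus
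$|Q|\le9D$. Lemma~\ref{lem:free} with $V=(\Pi,Z\cap\Pi)$, and \eqref{eq:marg},
give
\begin{equation}\label{eq:small}
\E|G_v\cap\Lambda|=o(D),\qquad \E_0\sum_{b\in Q}\pi_b=O(1).
\end{equation}

\subsubsection*{Poisson approximation}
The following lemma is the central step. A small random sample of $Q$ does not
locate the free part of $Z_u$. This yields an identity for a generating function
near the point $1$, and analyticity extends it to the whole polydisc.

\begin{lemma}\label{lem:poisson}
Fix $\eta\in(0,1)$. There is a set $Q^\circ\subset Q$, determined by
$(\cP,Z_u)$, with the following properties.
\begin{enumerate}
\item[(a)] $\E|Q^G\setminus Q^\circ|\le(C_\eps\eta+o(1))D$.
\item[(b)] Let $d\ge r$ be fixed, and let $B_1,\dots,B_d$ be a partition of $Q$
determined by $(\cP,Z_u,S)$, with
$B_1,\dots,B_r\subset Q^\circ\setminus\Lambda$. Consider the law of
$(|Z\cap B_i|)_{i\le d}$ under $\langle\cdot\rangle$. Replace its first $r$
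coordinates by Poisson variables with means $\lambda_i=\sum_{b\in B_i}\pi_b$,
independent of each other and of the other coordinates. The total variation
distance between the two laws tends to zero in $\P_0$-probability.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $U$ contain each element of $Q$ independently with probability $\eta$, and
write $\E_U$ for the average over this sampling. Put
\[
\cL(U):=\{b:\P(b\in Q\mid\cP,U)>\theta\},\qquad
\kappa_b(U):=\mathbf 1\{b\notin\cL(U)\}.
\]
Note that $U\subset\cL(U)$ and $|\cL(U)|\le9D/\theta$. We define
\[
Q^\circ:=\{b\in Q:\E_U\kappa_b\ge1/2\}.
\]
Then $\E|Q^G\setminus Q^\circ|\le2\,\E|Q^G\cap\cL(U)|$. Apply
Lemma~\ref{lem:free} to the row $u$, with $V=U$ and with the union of the groups
meeting $\cL(U)$ as the list. Since $H(U)\le9\eta D\log N+D$, we obtain (a).

The proof of (b) has three steps. In it, all entropies refer to $\P_0$.

\emph{Step 1: observing $Z\cap U$ hardly changes the other marginals.}
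The derivative in $\vartheta$ of the entropy of $Z\cap U$ given $(S,U,\cP)$, at a
fixed value of $\vartheta$, is $-\sum_bI(Z(b);Z\cap U\mid S,U,\cP)$ at that
value. Indeed, every label enters $\Pi$ at rate one. Averaging over $\vartheta$
and using \eqref{eq:subset} and \eqref{eq:small}, we get
\[
\sum_bI(Z(b);Z\cap U\mid S,U,\cP)\le\log N\cdot H(Z\cap U\mid U)=O(\log^2N).
\]
Let $\pi_b^U:=\P_0(b\in Z\mid\cP,S,U,Z\cap U)$ and
$w_b:=\kappa_b(U)\,\P(b\in Q\mid\cP,U)$. Then $w_b\le\theta$ and
$\sum_bw_b\le9D$. The relative entropy of two Bernoulli laws with parameters $s$
and $s'$ is at least $(s-s')^2/(2(s+s'))$. Given $(\cP,U)$, the set $Q$ is
independent of $(Z,S)$. So the Cauchy--Schwarz inequality and \eqref{eq:marg}
yield
\begin{align}
\E_0\sum_{b\in Q}\kappa_b(U)|\pi_b^U-\pi_b|
&=\E_0\sum_bw_b|\pi_b^U-\pi_b|\nonumber\\
&\le O(\log N)\Bigl(\E_0\sum_bw_b^2(\pi_b^U+\pi_b)\Bigr)^{1/2}
=O(\sqrt\theta\log N).\label{eq:step1}
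\end{align}

\emph{Step 2: averaging over $U$.}
For numbers $z_a\in[1-\eta,1-\eta/2]$, $a\in Q$, put
$\phi_b:=\prod_{a\in(Z\cap Q)\setminus\{b\}}z_a$. We claim that
\begin{equation}\label{eq:mecke}
\sup_z\sum_{b\in Q^\circ}|\Cov(Z(b),\phi_b)|\longrightarrow0
\qquad\text{in $\P_0$-probability.}
\end{equation}
Write $z_a=1-\eta+\eta z_a'$ with $z_a'\in[0,1/2]$. For $X\subset Q$ let
$\psi_X(U):=\prod_{a\in X\cap U}z_a'$, so that $\E_U\psi_X=\prod_{a\in X}z_a$.

Fix $\delta>0$. For each $b\in Q$ there is a set $T_b\subset Q\setminus\{b\}$,
determined by $(\cP,Q)$ and of size bounded in terms of $\delta$ and $\eta$, such
that for all $z$ and all $X\subset Q\setminus\{b\}$,
\begin{equation}\label{eq:decouple}
|\E_U(\kappa_b\psi_X)-\E_U\kappa_b\,\E_U\psi_X|\le\delta+
\mathbf 1\{X\cap T_b\ne\emptyset\}.
\end{equation}
To see this, choose $j$ with $(1-\eta/2)^j\le\delta$. If $|X|>j$, both terms on
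the left lie in $[0,\delta]$. For $|X|\le j$, expand in the orthonormal product
basis for the law of $U$. The difference on the left equals
$\sum_{\emptyset\ne A\subset X}\hat\kappa_b(A)\hat\psi_X(A)$, and
$|\hat\psi_X(A)|\le1$. Let $T_b$ be the union of all $A\subset Q\setminus\{b\}$
with $|A|\le j$ and $|\hat\kappa_b(A)|>\delta2^{-j}$. By Parseval's identity
$|T_b|\le j4^j\delta^{-2}$, and \eqref{eq:decouple} follows.

Take $X=(Z\cap Q)\setminus\{b\}$. Then $\psi_X(U)$ is a function of $Z\cap U$
with values in $[0,1]$, so
$|\Cov(Z(b),\psi_X(U))|\le\langle|\pi_b^U-\pi_b|\rangle$. Multiply by
$\kappa_b(U)$, average over $U$ and use \eqref{eq:decouple}. For $b\in Q^\circ$
this gives
\begin{multline*}
\tfrac12|\Cov(Z(b),\phi_b)|\le
\E_U\bigl[\kappa_b\langle|\pi_b^U-\pi_b|\rangle\bigr]+2\delta\pi_b\\
+\langle Z(b)\,|Z\cap T_b|\rangle
+\pi_b\langle\mathbf 1\{Z\cap T_b\ne\emptyset\}\rangle .
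\end{multline*}
The right-hand side does not depend on $z$. Sum it over $b\in Q$. The first sum
is negligible by \eqref{eq:step1}. The second has expectation $O(\delta)$ by
\eqref{eq:small}. The third has expectation at most $9D\max_b|T_b|\cdot o(p)=o(1)$
by \eqref{eq:marg}. The fourth is at most
\[
\sum_{b\in Q}\pi_b|F_v\cap T_b|
+\Bigl(\sum_{b\in Q}\pi_b\Bigr)
\Bigl(\theta\max_b|T_b|+\langle|Q\cap G_v\cap\Lambda|\rangle\Bigr).
\]
Here the first term is bounded by the third sum, because $F_v\subset Z$ is
determined by $S$. Moreover,
$\E_0|Q\cap G_v\cap\Lambda|\le3C_\eps p\,\E|G_v\cap\Lambda|=o(1)$. So the fourth
sum tends to zero in probability. As $\delta$ is arbitrary, \eqref{eq:mecke}
follows.

\emph{Step 3: analytic continuation.}
By \eqref{eq:small} and \eqref{eq:mecke}, it suffices to consider a deterministic
sequence of realizations of $(\cP,Z_u,S)$ along which $\sum_{b\in Q}\pi_b$ is
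bounded and the left-hand side of \eqref{eq:mecke} tends to zero. The count
vectors are then tight. Passing to a subsequence, we may assume that their laws
converge in total variation and that the $\lambda_i$ converge. The generating
functions
\[
\Psi_N(z_1,\dots,z_d):=\Bigl\langle\prod_iz_i^{|Z\cap B_i|}\Bigr\rangle
\]
converge, together with their derivatives, to a limit $\Psi$ on the open unit
polydisc.

Let $z\in[1-\eta,1-\eta/2]^d$, and give each $a\in B_i$ the value $z_i$. For
$i\le r$ and $b\in B_i$ we have
$|\langle\phi_b\rangle-\Psi_N(z)|\le\pi_b\le\theta$. Hence
\[
\partial_i\Psi_N(z)=\sum_{b\in B_i}\langle Z(b)\phi_b\rangle
=\lambda_i\Psi_N(z)+o(1).
\]
Thus $\partial_i\Psi=\lambda_i\Psi$ on a real box, with the limiting values of
the $\lambda_i$. By analyticity this holds on the whole polydisc. So $\Psi$ is
the product of $\prod_{i\le r}e^{\lambda_i(z_i-1)}$ and a function of
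$z_{r+1},\dots,z_d$, which proves (b).
\end{proof}

\subsubsection*{The Poisson means do not predict the synapse}

\begin{lemma}\label{lem:mean}
Let $A\subset Q^G$ be determined by $(\cP,Z_u)$, and put
$\lambda:=\sum_{b\in A\setminus\Lambda}\pi_b$. For every fixed $K>0$ and every
multiple $t\in[0,1)$ of $1/r$,
\[
\E\bigl[\min(\lambda,K)\,\bigl(\rho_t(W_{uv},c_{uv}^t)-1\bigr)\bigr]
\longrightarrow0 .
\]
\end{lemma}

\begin{proof}
We approximate the array of these means by one with a short description, and
then take a union bound.

Let $A'$ contain each element of $A$ independently with probability $1/\log N$,
and put $\chi_b:=\P(b\in A\mid\cP,A')$. Then
$\sum_{b\notin\Lambda}\chi_b\pi_b=\E_0[\lambda\mid\cP,S,A']$. Its mean square
distance from $\lambda$ is at most that of the estimator
$\log N\sum_{b\in A'\setminus\Lambda}\pi_b$. The latter is at most
$\theta\log N\cdot\E_0\lambda=o(1)$.

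Since $H(A')\le10D$, Lemma~\ref{lem:free} applied to the groups meeting
$\{b:\chi_b>\theta\}$ gives
\[
\E\sum_b\chi_b\mathbf 1\{\chi_b>\theta\}=\E|A\cap\{b:\chi_b>\theta\}|=o(D).
\]
Let $\tilde\chi$ and $\tilde\pi$ arise from $\chi$ and $\pi$ by setting all
entries larger than $\theta$ to zero, and put
$\tilde\lambda:=\sum_b\tilde\chi_b\tilde\pi_b$. By the last two estimates and
\eqref{eq:marg}, $\lambda-\tilde\lambda\to0$ in $\P_0$-probability. By
\eqref{eq:contig} the same holds under $\P$. We may therefore replace $\lambda$
by $\tilde\lambda$.

For $u\le u'<v$, construct $\tilde\chi^{u'}$ from $(\cP,Z_{u'})$ by the rule that
produced $\tilde\chi$ from $(\cP,Z_u)$. For $v'\ge v$, construct $\tilde\pi^{v'}$
from $(\cP_{v-1},Z_{v'},\Pi)$ by the rule that produced $\tilde\pi$. Let
$\tilde\lambda_{u'v'}$ be their scalar product, and write
$\rho_{u'v'}:=\rho_t(W_{u'v'},c^t_{u'v'})$. The rows are exchangeable and $F_v$ is
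symmetric in the earlier rows. Hence all pairs
$(\tilde\lambda_{u'v'},\rho_{u'v'})$ have the same law. There are at least
$\eps^2N^2$ of them, so it suffices to show that
\begin{equation}\label{eq:rect}
N^{-2}\sum_{u',v'}\min(\tilde\lambda_{u'v'},K)(\rho_{u'v'}-1)\longrightarrow0
\qquad\text{in probability.}
\end{equation}

Retain each label independently with probability $\theta^{3/2}$. Put a retained
label $b$ into a set $X_{u'}$ with probability $\tilde\chi_b^{u'}/\theta$, and
into a set $X_{v'}$ with probability $\tilde\pi_b^{v'}/\theta$, all
independently. Then $\theta^{1/2}|X_{u'}\cap X_{v'}|$ has conditional mean
$\tilde\lambda_{u'v'}$ and conditional variance at most
$\theta^{1/2}\tilde\lambda_{u'v'}$. By Chebyshev's inequality,
\[
\Delta_{u'v'}:=\min\bigl(\theta^{1/2}|X_{u'}\cap X_{v'}|,K\bigr)
\]
differs from $\min(\tilde\lambda_{u'v'},K)$ by $o(1)$ in $L^1$.

The sets $X_{u'},X_{v'}$ have expected total size at most $9DN\theta^{1/2}$. With
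high probability their total size is therefore at most $N^{2-\eps/4}$. In that
case $\Delta$ belongs to a deterministic collection of
$\exp(O(N^{2-\eps/4}\log N))$ arrays.

Fix one such array and consider $\sum\Delta_{u'v'}(\rho_{u'v'}-1)$. Before the
conditioning on typicality, this is a function of the $M$ independent pairs
$(y^\mu,t_\mu)$. Delete all patterns with more than $C_0k$ neurons, which has no
effect on typical families. Then changing one pair alters the sum by at most
$CKk^2$. Its expectation is $o(N^2)$, because
\[
\E\rho_{u'v'}\longrightarrow\E\,\rho_t\bigl(\min(\cN(1),J),\cN(t)\bigr)=1 .
\]
By the bounded differences inequality \cite{McD89}, a deviation of $\delta N^2$
has probability at most $2\exp(-cN^2/k^2)$, where $c>0$ does not depend on $N$. A
union bound over the collection proves \eqref{eq:rect}.
\end{proof}

\subsubsection*{The information carried by one synapse}
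Call $b\in Q$ an \emph{$x$-link} if it is a part of a pattern of $x$ that
contains $u$. Define \emph{$y$-links} likewise, and give a $y$-link the time of
its pattern. The number of $x$-links in $Z$, clipped at $J$, is $W_{uv}$. The
number of $y$-links in $Z$ with time less than $t$ is $c_{uv}^t$. Through these
two counts we regard $\varrho_t:=\rho_t(W_{uv},c_{uv}^t)$ as a function of $Z$,
also under $\langle\cdot\rangle$.

Let $A_t$ be the set of $y$-links in $Q^G$ with time $t$ that are not $x$-links,
and put $\bar n_t:=|G_v\cap A_t|$. We claim that
\begin{equation}\label{eq:pair}
I_{uv}\ge\E\sum_t\bar n_t\log\varrho_t-o(1).
\end{equation}
Since $W(x)=W(y)$, under $\P$ the inequality $\bar n_t\ge1$ implies
$W_{uv}\ge\min(c^t_{uv}+1,J)$, and hence $|\log\varrho_t|\le C$. Also,
$\sum_t\bar n_t$ is at most the number of patterns of $y$ containing $u$ and $v$,
and so it has a bounded second moment.

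To prove \eqref{eq:pair}, fix $\eta$ and $K$. Let $\bar\lambda_t$ be the sum of
$\pi_b$ over $(A_t\cap Q^\circ)\setminus\Lambda$. If $\bar\lambda_t\le K$, let
$B_t$ be this whole set. Otherwise let $B_t$ be a subset over which the sum of
the $\pi_b$ lies in $[K-\theta,K]$. Put $\lambda_t:=\sum_{b\in B_t}\pi_b$ and
$n_t:=|Z\cap B_t|$. Partition the rest of $Q$ according to being an $x$-link or
not, and being a $y$-link of a given time or not. With the convention $0^0=1$,
consider the bounded function
\[
L:=\min\Bigl(e^K,\prod_t\varrho_t^{\,n_t}\Bigr)
\exp\Bigl(-\sum_t\lambda_t(\varrho_t-1)\Bigr).
\]

No $B_t$ contains an $x$-link. Hence $\varrho_t$ depends only on the counts in the
rest of $Q$ and on the $n_{t'}$ with $t'<t$. Suppose that the $n_t$ were
independent Poisson variables as in Lemma~\ref{lem:poisson}(b). Integrating them
out in decreasing order of $t$ would show that $L$ has mean at most one.
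Lemma~\ref{lem:poisson}(b) and \eqref{eq:contig} therefore give
$\E\log\langle L\rangle\le o(1)$. The variational inequality for relative entropy
yields
\[
I_{uv}\ge\E\log L-\E\log\langle L\rangle\ge\E\log L-o(1).
\]
By Lemma~\ref{lem:mean}, $\E[\lambda_t(\varrho_t-1)]\to0$. Thus
\begin{equation}\label{eq:trunc}
I_{uv}\ge\E\min\Bigl(K,\sum_tn_t\log\varrho_t\Bigr)-o(1).
\end{equation}

We have $n_t\le\bar n_t$, because $F_v\subset\Lambda$. Moreover,
\[
\sum_t(\bar n_t-n_t)\le|Z\cap(Q^G\setminus Q^\circ)|+|Q\cap G_v\cap\Lambda|
+\sum_t\bar n_t\mathbf 1\{\bar\lambda_t>K\}.
\]
We bound the three expectations under $\P$. The first is at most
$C_\eps\eta+o(1)$, by \eqref{eq:marg} and Lemma~\ref{lem:poisson}(a).

For the second, note that $G_v\cap\Lambda$ is invariant under permutations of the
rows $u,\dots,v-1$, and that a group meets at most $3C_0k$ rows. Averaging over
these permutations bounds the expectation by
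$3C_0k(\eps N)^{-1}\E|G_v\cap\Lambda|=o(1)$.

The third tends to zero as $K\to\infty$, uniformly in $N$. Indeed,
$\bar\lambda_t$ is tight under $\P$ by \eqref{eq:small} and \eqref{eq:contig},
and $\bar n_t$ has a bounded second moment. The same moment bound lets us remove
the minimum in \eqref{eq:trunc}. Letting $N\to\infty$, then $K\to\infty$, and
then $\eta\to0$, we obtain \eqref{eq:pair}.

\subsubsection*{Summation over the synapses}
Let $Y_\mu$ be the set of neurons $v\in y^\mu$ for which the part of $y^\mu$
containing $v$ belongs to $G_v$. Let $Y_\mu'\subset Y_\mu$ consist of those for
which this part is shared. Put
\[
m_\mu^y:=|Y_\mu'|/k,\qquad s_\mu^y:=|Y_\mu\setminus Y_\mu'|/k,
\]
and define $m_\mu^x,s_\mu^x$ in the same way. For a pair $u<v$, the variable
$\bar n_t$ counts the indices $\mu$ with $t_\mu=t$ such that $\{u,v\}$ lies in
$Y_\mu$ but not in $Y_\mu'$. We sum \eqref{eq:pair} over the regular pairs and use
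$I_{uv}\ge0$ for the others. This gives
\[
\sum_{u<v}I_{uv}\ge\E\sum_\mu
\sum_{\substack{e\subset Y_\mu,\ e\not\subset Y_\mu'\\|e|=2}}
\log\rho_{t_\mu}(W_e,c_e^{t_\mu})-C\eps N^2-o(N^2).
\]

Fix $\mu$. In the model without the conditioning on typicality, condition on
$t_\mu=t$ and on $y^\mu$, where $|y^\mu|\le C_0k$. Another pattern meets $y^\mu$
in three or more neurons with probability $O(Mk^3p^3)=o(1)$. For each pair
$e\subset y^\mu$, count the other patterns whose trace on $y^\mu$ is $e$,
separately for times less than $t$ and at least $t$. By the multinomial Poisson
approximation, these counts are within total variation distance
$O(Mk^4p^4)=o(1)$ of independent Poisson variables. Their means are
$\alpha t+o(1)$ and $\alpha(1-t)+o(1)$.

In this approximation the terms $\log\rho_t(W_e,c_e^t)$ are independent and
bounded, with mean $g(t)+o(1)$. Hoeffding's inequality and a union bound over at
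most $2^{C_0k}$ subsets show that
\[
\frac1{k^2}\max_{Y\subset y^\mu}
\Bigl|\sum_{e\subset Y}\log\rho_t(W_e,c_e^t)-g(t)\binom{|Y|}2\Bigr|
\longrightarrow0
\]
in probability, uniformly in $\mu$. This quantity is bounded, so its expectation
tends to zero, also after conditioning on typicality. We apply this to $Y_\mu$
and to $Y_\mu'$, which are independent of $t_\mu$. With
$R_\mu^{(r)}:=\E\gamma(t_\mu)$ we obtain
\[
\sum_{u<v}I_{uv}\ge k\log N\sum_\mu R_\mu^{(r)}\,
\E\bigl[2m_\mu^ys_\mu^y+(s_\mu^y)^2\bigr]-C\eps N^2-o(N^2).
\]

Neither the frozen parts nor the numbers $I_{uv}$ depend on the times. We may
therefore assign times to the patterns of $x$ instead, and the same inequality
holds with $x$ in place of $y$. Furthermore,
\[
\sum_v|G_v|=\frac k2\sum_\mu\bigl(m_\mu^x+2s_\mu^x+m_\mu^y+2s_\mu^y\bigr).
\]
Inserting the average of the two inequalities into \eqref{eq:chain}, we arrive at
\[
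H(x,y)\le\frac{k\log N}2\sum_\mu
\E\Bigl[f_{R_\mu^{(r)}}(m_\mu^x,s_\mu^x)+f_{R_\mu^{(r)}}(m_\mu^y,s_\mu^y)\Bigr]
+C\eps N^2+o(N^2).
\]

With high probability $|y^\mu|=(1+o(1))k$. Then $m_\mu^y\le\omega_\mu+o(1)$ and
$s_\mu^y\le1-\omega_\mu+o(1)$. Both variables are always bounded by $C_0$. Hence
the expectation of the second term is at most
$\E\,\Gamma_{R_\mu^{(r)}}(\omega_\mu)+o(1)$. By the symmetry between $x$ and $y$,
the same bound holds for the first term.

Now let $N\to\infty$, then $\eps\to0$, and finally $r\to\infty$. Fatou's lemma
gives $\liminf_rR_\mu^{(r)}\ge R_\mu$, and $\Gamma_R$ is continuous and
nonincreasing in $R$. This proves Proposition~\ref{prop:coll}. \qed

\begin{rem}
For $n\ge3$, the threshold of Theorem~\ref{thm:higher} lies in a regime where a
synapse has vanishing entropy. The natural analogue of Theorem~\ref{thm:main}
concerns sparser patterns, with $k\asymp(\log N)^{1/(n-1)}$. Our argument does
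not settle this case. The function $2s-Rs^2$ would be replaced by $2s-Rs^n$,
whose maximum on $[0,1]$ exceeds one at $R=1$.
\end{rem}

\begin{rem}
In the range where only the first term of $\alpha_{\mathrm c}$ permits
completion, our decoder explains all synapses jointly in order to retrieve one
pattern. It remains open how much of this capacity is accessible in polynomial
time.
\end{rem}

\end{document}
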